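# How Many Complete Cases Does Semi-Supervised Data-Fusion Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complete records are expensive, while records that lack the response or a block of predictors are often plentiful. We determine how many complete records remain necessary once both kinds of incomplete data are available, with no assumption on the law of the predictors. For every class of classifiers of finite VC dimension, the answer is given up to logarithms by a combinatorial quantity that we call the swap dimension, and polynomially many incomplete records suffice. For logistic regression we obtain the minimax rate under arbitrary missing patterns, up to a logarithm for a bounded number of patterns and a further subpolynomial factor in general. Neither incomplete source improves this rate alone, but together they replace the number of predictors by the number of missing predictors. For misspecified classifiers the price of this saving is a factor of exactly two.

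## 1 Introduction

Health record studies commonly hold three kinds of data: a few complete records, labeled records in which a block of predictors was never measured, and unlabeled records. Li, Yang, Wei and Liu [1] observed that the last two interact. In a correctly specified logistic model the score is orthogonal to every function of the predictors, so unlabeled data seem useless. After the score is projected onto the variables of the labeled incomplete records, this orthogonality is lost, and a second projection lets the unlabeled data reduce the variance.

Their gain is a constant factor in a model of fixed dimension. The question behind it is how far the two cheap sources can replace complete records. We answer this question for general prediction models and show that the saving can be arbitrarily large.

### 1.1 Literature Review

Most work on this data structure concerns asymptotic variance. It follows Robins, Rotnitzky and Zhao [2], and includes the sequel to [1] by Li et al. [3] and the treatments of general patterns in [4, 5].

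The closest finite-sample results are those of Risebrow and Berrett [6]. They find minimax rates for well-specified linear regression under sub-Gaussian, small-ball and eigenvalue conditions, and show there that unlabeled data reduce the effective dimension. Kou, Wang and Meka [7] show that unlabeled data remove an exponential cost in learning large-margin halfspaces with randomly erased coordinates. Labeled examples with hidden coordinates were studied earlier in [8]. We know of no earlier characterization of the number of complete records for general classes. Unlabeled data alone cannot change it, since the classical VC lower bound holds for a known predictor distribution [9].

Our proofs borrow four ideas.

- The potential in Lemma 3 combines the counting of shattered sets in [10] with the shattering probabilities of [11, 12].
- Lemma 4 ranks points by their number of wins, as in [13].
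- Stopping when one more observation carries little information is the device used in correlation rounding [14].
- The form of Lemma 2, and the resulting factor two, have an analogue in density estimation [15].

### 1.2 Main Contribution

**A characterization for every class.** Consider a class of classifiers with VC dimension $D$ and swap dimension $d\ge2$, with labels generated by a member of the class. A small error $\varepsilon$ requires $\Omega(d/\varepsilon)$ complete records, however large the incomplete sources are. It is achieved with $O(d\log^2(1/\varepsilon)/\varepsilon)$ complete records and $O(D\log(D/\varepsilon)/\varepsilon^2)$ records from each incomplete source. The logarithmic factor in the number of complete records cannot be replaced by a constant (Theorems 1 and 4).

**The minimax rate for logistic regression.** Suppose there are $p$ predictors, of which $1\le q<p$ are missing in the labeled incomplete source. With $n$ complete records, the distribution-free rate is, up to one logarithm,
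$$\min\Big\{1,\ \sqrt{\frac qn}+\sqrt{\frac p{n+N_{\mathcal{LM}}}}+\sqrt{\frac p{n+N_{\mathcal{UC}}}}\Big\}.\tag{1}$$
Theorem 5 also allows every labeled record its own missing pattern.

**The price of misspecification.** With roughly $d$ complete records, the best classification error in the class can be approached within a factor two. No smaller factor is possible in general (Theorems 3 and 6).

## 2 Preliminaries

### 2.1 Data Structure

Let $(X,Y)$ have law $P$ on $\mathcal X\times\{0,1\}$, where $\mathcal X\subset\mathbb R^p$ is Borel. Fix a set $S\subset\{1,\dots,p\}$ and put $q=p-|S|$. We observe three independent i.i.d. samples:

- $n$ **labeled complete** ($\mathcal{LC}$) copies of $(X,Y)$;
- $N_{\mathcal{LM}}$ **labeled incomplete** ($\mathcal{LM}$) copies of $(X_S,Y)$;
- $N_{\mathcal{UC}}$ **unlabeled complete** ($\mathcal{UC}$) copies of $X$.

Write $N=\min(N_{\mathcal{LM}},N_{\mathcal{UC}})$. In Theorems 2 and 5, each labeled record $i$ may have its own nonrandom observed set $S_i$. The letters $c,C$ denote positive universal constants.

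### 2.2 Problem Setup

Let $\eta(x)=P(Y=1\mid X=x)$ and $\|f\|_P=\mathbb E|f(X)|$. For a class $\mathcal F$ of functions $\mathcal X\to[0,1]$, define
$$\mathrm{app}(P)=\inf_{f\in\mathcal F}\|f-\eta\|_P,\qquad \mathcal R=\inf_{\hat f}\ \sup_{P:\ \mathrm{app}(P)=0}\mathbb E\|\hat f-\eta\|_P .$$
Estimators may be randomized and need not lie in $\mathcal F$.

The classifier that predicts $1$ with probability $f(x)$ has error $\mathrm{err}(f)=\mathbb E|f(X)-Y|$. This equals $\|f-\eta\|_P$ whenever $f$ or $\eta$ is binary.

For $a=(x,t)\in\mathcal X\times(0,1]$ put $h_f(a)=1\{f(x)\ge t\}$. Let $D$ be the VC dimension of $\{h_f:f\in\mathcal F\}$. For binary classes $t$ plays no role, and $D$ is the usual VC dimension.

**Definition.** A pair $e=(a,b)$ is *matched* if the predictors in $a$ and $b$ agree on $S$. Put $h_f[e]=h_f(a)$ if $h_f(a)\ne h_f(b)$, and leave it undefined otherwise. The class *shatters* $e_1,\dots,e_k$ if every vector in $\{0,1\}^k$ equals $(h_f[e_1],\dots,h_f[e_k])$ for some $f\in\mathcal F$. The **swap dimension** $d$ is the largest number of matched pairs that can be shattered.

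Swapping the labels within a matched pair of equally likely points changes neither incomplete source. The swap dimension counts how many such swaps the class can make independently. It is the VC dimension of a partial concept class in the sense of [10], and $d\le D$.

**Example 1.** Let $f(x)=\mathrm{expit}\{u(x_S)+\beta^\top x_{S^c}\}$ or $f(x)=1\{u(x_S)+\beta^\top x_{S^c}>0\}$, where $u$ ranges over any class. The term $u$ cancels within a matched pair. So $h_f[e]$, when defined, is determined by the sign of a fixed affine function of $\beta\in\mathbb R^q$. An affine image of $\mathbb R^q$ cannot meet all open orthants of $\mathbb R^{q+1}$. Hence $d\le q$, however complex $u$ is.

**Example 2.** Let $X=(Z,W)\in\{1,\dots,k\}\times\{1,2,3\}$ with $W$ missing, and let $\mathcal F=\{1\{W>c_Z\}:c\in\{1,2\}^k\}$. Then $D=k$ and $d=0$. Take $Z$ and $c$ uniform.

- If $W\equiv2$, the $\mathcal{UC}$ data say nothing about $c$. Without $\mathcal{LM}$ data the expected error is at least $(1-n/k)/2$.
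- If $W$ is uniform on $\{c_Z,c_Z+1\}$, the $\mathcal{LM}$ data say nothing about $c$. Without $\mathcal{UC}$ data the expected error is at least $(1-n/k)/4$.

In both cases the error comes from the points $(z,2)$ with $z$ absent from the complete records. With both sources, Theorem 1 shows that no complete record is needed.

## 3 Estimation Procedure

### 3.1 Step 1: Reduction to a Finite Class

Attach independent uniform thresholds $T_1,\dots,T_k$ to $k$ unlabeled records. Keep one $f\in\mathcal F$ for each distinct vector $(h_f(X_i,T_i))_{i\le k}$, and call the result $\mathcal F_0$.

### 3.2 Step 2: Double Projection

This step shortens the list of candidates using only incomplete data. Its population version has two parts. First, project $Y$ onto the observed block to get $\pi(z)=\mathbb E[Y\mid X_S=z]$. Second, rank the points that share $X_S=z$, and label the top fraction $\pi(z)$ as positive. We will show that the number of rankings needed depends only on $d$ and the accuracy.

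In a finite sample the values of $X_S$ may never repeat, so neither part can be estimated directly. We therefore define the step through a game on a finite space.

The inputs are a finite class $\mathcal F_0\subset\mathcal F$, a tolerance $\varepsilon\in(0,1]$, $k$ unlabeled records, and $m$ labeled records. Their observed sets $S_1,\dots,S_m$ each have swap dimension at most $d$. Put $L=\lceil1/\varepsilon\rceil$ and $\bar f=\lfloor Lf\rfloor/L$, and define
$$v(x)=(\bar f(x))_{f\in\mathcal F_0},\qquad \tau_t(x)=\{v(x'):x'\in\mathcal X,\ x'_{S_t}=x_{S_t}\},\qquad \xi=(v,\tau_1,\dots,\tau_m).$$
The range $\Xi$ of $\xi$ is finite, and $\tau_t(x)$ depends only on $x_{S_t}$. We regard $\bar f$ and $\tau_t$ as functions on $\Xi$.

In the game, nature picks $f\in\mathcal F_0$ and any law $Q$ on $\Xi\times\{0,1\}$, with regression function $\eta_Q$. The statistician sees independent observations $U_1,\dots,U_k$ distributed as $\xi$, and $O_t$ distributed as $(\tau_t,Y)$ for $t\le m$. The statistician returns a list $\mathcal L$ of at most
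$$M=\exp\{14\,d\log^2(4/\varepsilon)\}$$
functions $\Xi\to[0,1]$, and pays
$$\min_{\varphi\in\mathcal L}\|\varphi-\bar f\|_Q-\kappa\|\bar f-\eta_Q\|_Q.\tag{2}$$

Step 2 applies a minimax rule of this game to the data. It has two versions.

- In the *unrestricted* version $\kappa=1$, and we report the functions $\varphi\circ\xi$.
- In the *proper* version $\kappa=2$, each entry must be the rounding of a member of $\mathcal F_0$, and we report those members.

### 3.3 Step 3: Selection with Complete Records

Let $\mathbb E_n$ denote the average over the complete records. For classification, choose $\varphi\in\mathcal L$ to minimize $\mathbb E_n|\varphi(X)-Y|$. For estimating $\eta$, use the rule of Yatracos [16] and minimize
$$\max_{\varphi',\varphi''\in\mathcal L}\big|\mathbb E_n[\{Y-\varphi(X)\}\,\mathrm{sign}(\varphi'-\varphi'')(X)]\big|.\tag{3}$$

### 3.4 Pseudo Code

Each step uses its own batch of records.

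- **Algorithm A (one pattern).** Run Step 1 on $\lfloor N/2\rfloor$ unlabeled records. Run the unrestricted Step 2 on the remaining incomplete records. Run Step 3 for classification.
- **Algorithm B (many patterns).** Run Step 1 on one unlabeled batch, truncated to at most $Dn$ records. Run the proper Step 2 a total of $J$ times with $\varepsilon=n^{-1/2}$, each time starting from the previous list. Select by (3).

## 4 Finite-Sample Property

**Condition 1.** *$\mathcal F$ is a countable class of Borel functions and $1\le D<\infty$.*

**Remark.** *Condition 1 is assumed throughout. Countability only settles measurability, since projections of Borel sets are universally measurable. For logistic regression we take rational coefficients, which gives $\mathrm{app}(P)=0$ for every real coefficient vector. No moment, margin, density or eigenvalue condition is imposed.*

**Lemma 1.** *Step 1 gives $|\mathcal F_0|\le(k+1)^D$, and for every $P$,*
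$$\mathbb E\min_{f\in\mathcal F_0}\|f-\eta\|_P\le \mathrm{app}(P)+C\sqrt{D\log(2k)/k}.$$

The next lemma is the core of the paper. The size of the input class affects the number of incomplete records needed, but not the length of the output list.

**Lemma 2.** *Let $H=\log|\mathcal F_0|$. For every $P$ and every $f\in\mathcal F_0$, the list reported by Step 2 satisfies*
$$\mathbb E\min_{\varphi\in\mathcal L}\|\varphi-f\|_P\le\kappa\Big\{\|f-\eta\|_P+4\varepsilon+3\sqrt{H/k}+2\sqrt{H/m}\Big\}.$$

It yields three upper bounds. All proofs are in the Appendix.

**Theorem 1.** *Let $\mathcal F$ be binary, $1\le d\le n$ and $N\ge2$. Algorithm A with $\varepsilon=d/n$ gives*
$$\mathcal R\le C\Big\{\frac dn\log^2\frac{4n}d+\sqrt{\frac{D\log N}N}\Big\}.$$
*If $d=0$, the bound holds without its first term and without any complete record.*

**Theorem 2.** *Let $J\ge0$, $d_0=D$ and $d_1,\dots,d_J\ge1$. Suppose Algorithm B uses $J+1$ unlabeled batches of size at least $k$. Suppose its $j$-th run of Step 2 uses $m_j$ labeled records whose observed sets have swap dimension at most $d_j$. Put $m_{J+1}=n$. Then for every $P$,*
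$$\mathbb E\|\hat f-\eta\|_P\le3^{J+1}\mathrm{app}(P)+C\,3^J\log(4Dn)\Big\{\sqrt{\frac Dk}+\max_{1\le j\le J+1}\sqrt{\frac{d_{j-1}}{m_j}}\Big\}.$$

The third bound allows the class to be wrong. It is safe in the sense that it also retains the guarantee of complete-case analysis.

**Theorem 3.** *Let $\mathcal F$ be binary, $1\le d\le n$ and $N\ge2$, and put $\mathrm{OPT}=\inf_{f\in\mathcal F}\mathrm{err}(f)$. There is an estimator such that for every $P$,*
$$\mathbb E\,\mathrm{err}(\hat f)\le\min\Big\{2\,\mathrm{OPT}+C\sqrt{\frac dn}\log\frac{4n}d+C\sqrt{\frac{D\log N}N},\ \ \mathrm{OPT}+C\sqrt{\frac Dn}\Big\}.$$

## 5 Efficiency of the Rates

We first show that the swap dimension is the right quantity for every binary class.

**Theorem 4.** *The following hold even if the laws of $X$ and $(X_S,Y)$ are given exactly.*

*(a) For every binary class and every $n\ge1$ with $d\ge1$, we have $\mathcal R\ge (d-1)/\{2e(n+d-1)\}$.*

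*(b) For every $A>0$ there are a finite binary class with $d=1$ and an $n$ such that $\mathcal R\ge A/n$.*

Next consider the model of [1], namely $\eta(x)=\mathrm{expit}(\gamma^\top x)$, with $\gamma\in\mathbb R^p$ and the law of $X$ both arbitrary. Let labeled record $i$ miss $q_i=p-|S_i|$ predictors, and put
$$m(r)=\#\{i:q_i<r\},\qquad \Delta=\min\Big\{1,\ \sqrt{\frac p{n+N_{\mathcal{UC}}}}+\max_{1\le r\le p}\sqrt{\frac r{m(r)}}\Big\}.$$
The count includes the complete records, so $m(1)=n\ge1$. Let $K$ be the number of distinct values of $q_i$ in $\{1,\dots,p-1\}$.

**Theorem 5.** *For logistic regression with any observed sets and any sample sizes,*
$$c\,\Delta\le\mathcal R\le C\min\big\{4^K,e^{2\sqrt{\log p}}\big\}\log(4pn)\,\Delta .$$

For a single pattern $\Delta$ has the order (1). If either incomplete source is absent, the order is $\min(1,\sqrt{p/n})$, as in complete-case analysis. If both have at least $np/q$ records, it is $\min(1,\sqrt{q/n})$.

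In general, $\Delta$ depends only on how many predictors each record misses, and not on which ones. This differs from the well-conditioned linear model of [6], where the rate depends on how often each block is observed. Our lower bound uses nearly collinear predictors.

Finally, the factor two in Theorem 3 cannot be lowered.

**Theorem 6.** *Let $\mathcal F$ be the halfspaces $1\{\gamma^\top x>0\}$ with $p\ge2$, and let only the last predictor be missing, so that $d\le1$. For every $\theta\in[0,2)$ and every estimator, even one given the laws of $X$ and $(X_S,Y)$, there is a $P$ with*
$$\mathbb E\,\mathrm{err}(\hat f)\ge\theta\cdot\mathrm{OPT}+\frac{2-\theta}4-\frac n{2(p-1)}.$$

## 6 Discussion

The interaction found in [1] can change the dimension that governs the number of complete records, from the VC dimension to the swap dimension.

Several questions remain open. The game in Step 2 is at least exponentially large in general, and we claim no efficient algorithm. The exact logarithmic factor in Theorem 1 is unknown, and we do not know whether the subpolynomial factor in Theorem 5 is needed. For general classes with several labeled patterns we have only an upper bound. Our results concern prediction error, so they do not replace the confidence intervals of [1, 3].

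# Appendix

## A Lemmas on Rankings

Let $(\Omega,\lambda)$ be a finite probability space partitioned into cells $z$, with conditional laws $\lambda_z$. Here a pair is matched if its points share a cell. Let $\mathcal H$ be a class of binary functions on $\Omega$ that shatters no $d+1$ matched pairs.

A random pair is drawn by picking a cell with probability $\lambda(z)$ and then two independent points from $\lambda_z$. A *ranking* is any $\{0,1\}$-valued function $r$ on matched pairs; it need not be transitive. Put
$$\mathrm{dis}(h,r)=\Pr\{h[e]=1-r(e)\}.$$

**Lemma 3.** *For every distribution $w$ on $\mathcal H$ and every $\varepsilon\in(0,1]$, there is a set $\mathcal T$ of at most $\exp\{14d\log^2(4/\varepsilon)\}$ rankings with $\mathbb E_{h\sim w}\min_{r\in\mathcal T}\mathrm{dis}(h,r)\le\varepsilon^2$.*

**Proof.** If $d=0$, no pair receives both values, so one ranking is exact. Let $d\ge1$, $\delta=\varepsilon^2$ and $u=4d/\delta$.

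*A potential.* For $G\subset\mathcal H$, let $s_j(G)$ be the probability that $G$ shatters $j$ independent random pairs, with $s_0(G)=1\{G\ne\emptyset\}$. Define
$$\Phi(G)=\sum_{j=0}^d\frac{u^j}{j!}s_j(G).$$
For nonempty $G$ we have $1\le\Phi(G)\le(u/d)^d\sum_jd^j/j!\le(4\mathrm e/\delta)^d$.

Let $G^{e,y}=\{h\in G:h[e]=y\}$. A tuple shattered by $G^{e,0}$ or by $G^{e,1}$ is shattered by $G$. If both shatter it, then $G$ shatters it together with $e$. Hence
$$\Phi(G^{e,0})+\Phi(G^{e,1})\le\Phi(G)+\Psi_e(G),\qquad\Psi_e(G)=\sum_{j=0}^d\frac{u^j}{j!}\Pr\{G\text{ shatters }e_1,\dots,e_j,e\}.$$
Since $s_{d+1}=0$,
$$\mathbb E_e\Psi_e(G)=\sum_{j=1}^d\frac ju\cdot\frac{u^j}{j!}s_j(G)\le\frac\delta4\Phi(G).$$
By Markov's inequality, $\Psi_e(G)>\Phi(G)/2$ has probability at most $\delta/2$.

*Corrections.* Let $r_G(e)$ be the value $y$ that maximizes $\Phi(G^{e,y})$, with ties going to $0$. For $h\in G$, call $e$ *corrective* if $h[e]=1-r_G(e)$ and $\Psi_e(G)\le\Phi(G)/2$. Then
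$$\mathrm{dis}(h,r_G)\le\Pr\{e\text{ is corrective}\}+\delta/2.\tag{4}$$
For a corrective $e$, the class $G^{e,1-r_G(e)}$ contains $h$ and has potential at most $\frac34\Phi(G)$.

Put $T=\lfloor d\log(4\mathrm e/\delta)/\log(4/3)\rfloor\ge1$ and $\ell=\lceil2T/\delta\rceil$. Draw independent pairs $e_1,\dots,e_\ell$ and fix $h$. Start from $G_0=\mathcal H$. If $e_i$ is corrective for $(G_{i-1},h)$, let $G_i$ be the class just described. Otherwise let $G_i=G_{i-1}$.

The bounds on $\Phi$ allow at most $T$ corrections. Summing (4) therefore gives
$$\mathbb E\,\frac1\ell\sum_{i=1}^\ell\mathrm{dis}(h,r_{G_{i-1}})\le\frac T\ell+\frac\delta2\le\delta .$$

*Counting.* Given the pairs, $G_i$ is determined by the set of correction times so far, because the update does not otherwise involve $h$. So, over all $h$ and $i$, at most $\sum_{j\le T}\binom\ell j\le(3\mathrm e/\delta)^T$ rankings arise. The logarithm of this number is at most $14d\log^2(4/\varepsilon)$.

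Average the last display over $h\sim w$, and fix pairs for which the average is at most $\delta$. Let $\mathcal T$ be the rankings that arise from these pairs. ∎

Given a ranking $r$, put $\sigma(a,b)=r(a,b)-r(b,a)$. For $a$ in cell $z$ define the score $s(a)=\int\sigma(a,b)\,\lambda_z(db)$. For levels $\pi(z)\in[0,1]$, let $B_{r,\pi}(a)$ be
$$\frac{\pi(z)-\lambda_z\{s>s(a)\}}{\lambda_z\{s=s(a)\}}$$
clipped to $[0,1]$, and let it be $0$ on points of zero mass. On each cell, $B_{r,\pi}$ has mean $\pi(z)$ and is nondecreasing in $\pi(z)$. It maximizes $\int sB\,d\lambda_z$ among $[0,1]$-valued functions $B$ with that mean.

**Lemma 4.** *For every binary $h$, every ranking $r$ and all levels $\pi$,*
$$\int|h-B_{r,\pi}|\,d\lambda\le\sum_z\Big|\int_zh\,d\lambda-\lambda(z)\pi(z)\Big|+2\sqrt{\mathrm{dis}(h,r)}.$$

**Proof.** Work in one cell, with all integrals under $\lambda_z$. Let $\bar h=\int h$, and let $B$ be the function above at level $\bar h$. For any $\phi$ with mean $\bar h$, the antisymmetry of $\sigma$ gives
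$$V(\phi):=\iint\phi(a)\{1-\phi(b)\}\{1-\sigma(a,b)\}=\bar h(1-\bar h)-\int s\phi .$$
So $V(B)\le V(h)$. Since $1-\sigma(a,b)=\{1-r(a,b)\}+r(b,a)$, the number $V(h)$ equals the disagreement probability $\mathrm{dis}_z$ within the cell.

Let $\rho=\int B(1-h)=\int(1-B)h$. The integrand of $V(B)$ is nonnegative, so we may restrict it to $h(a)=0$, $h(b)=1$. Writing $1-\sigma(a,b)=2-\{1-\sigma(b,a)\}$ then gives $V(B)\ge2\rho^2-V(h)$.

Thus $\rho^2\le\mathrm{dis}_z$, and $\int|h-B|=2\rho\le2\sqrt{\mathrm{dis}_z}$. By monotonicity, $\int|B-B_{r,\pi}|=|\bar h-\pi(z)|$. Average over cells and apply Jensen's inequality. ∎

## B Property of the Double Projection

**Proof of Lemma 2.** We show that the game has value at most
$$\kappa\big\{2\varepsilon+3\sqrt{H/k}+2\sqrt{H/m}\big\}.\tag{5}$$

The sample space is finite, so the deterministic rules form a compact set on which each risk is continuous. The minimax theorem [17] holds for a bi-affine payoff that is continuous in an argument ranging over a compact convex set. Apply it to randomized rules and finitely supported priors on $(f,Q)$. It then suffices to find, for each such prior, a rule with Bayes risk at most (5). Fix a prior.

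*Choice of a time.* Let $\mathcal G_{s,t}$ be generated by $U_1,\dots,U_{s-1}$ and $O_1,\dots,O_{t-1}$. By the chain rule for mutual information,
$$\sum_{s=1}^kI(f;U_s\mid\mathcal G_{s,t})\le H\ \text{ for each }t,\qquad\sum_{t=1}^mI(f;O_t\mid\mathcal G_{s,t})\le H\ \text{ for each }s.$$
With $\mathcal G=\mathcal G_{s,t}$, define
$$\mu(\xi)=\mathbb E[Q(\xi)\mid\mathcal G],\qquad\nu(z)=\mathbb E[Q(\tau_t=z,Y=1)\mid\mathcal G].$$
Define $\mu^f$ and $\nu^f$ in the same way, conditioning on $(\mathcal G,f)$.

The measures $\mu$ and $\mu^f$ are the conditional laws of $U_s$. The numbers $\nu(z)$ and $\nu^f(z)$ are the conditional probabilities that $O_t=(z,1)$. Put $\alpha=\mathbb E\|\mu^f-\mu\|_1$ and $\beta=\mathbb E\|\nu^f-\nu\|_1$. By the inequalities of Pinsker and Jensen, their averages over $(s,t)$ are at most $\sqrt{2H/k}$ and $\sqrt{2H/m}$. So we can fix $(s,t)$ with
$$2\alpha+\beta\le3\sqrt{H/k}+2\sqrt{H/m}.\tag{6}$$

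*The list.* Give $\Omega=\Xi\times\{1,\dots,L\}$ the law $\lambda=\mu\otimes\text{uniform}$, and let the cells be the level sets of $\tau_t$. Put $h_f(\xi,l)=1\{\bar f(\xi)\ge l/L\}$, whose average over $l$ is $\bar f(\xi)$.

Suppose $\xi$ and $\xi'$ have the same $\tau_t$. Then their $v$-components both belong to that set, so they equal $v(x)$ and $v(x')$ for some $x,x'$ that agree on $S_t$. Also $\bar f(x)\ge l/L$ if and only if $f(x)\ge l/L$. Every matched pair of $\Omega$ therefore behaves like a matched pair of the original problem. Hence $\{h_f\}$ shatters no $d+1$ matched pairs of $\Omega$.

Apply Lemma 3 with $w$ the conditional law of $h_f$ given $\mathcal G$, and obtain $\mathcal T$. Let $\pi(z)=\nu(z)/\mu(\tau_t=z)\in[0,1]$, with $0/0=0$. The list consists of the functions
$$\varphi_r(\xi)=\frac1L\sum_{l=1}^LB_{r,\pi}(\xi,l),\qquad r\in\mathcal T .$$
It depends only on $\mathcal G$ and has at most $M$ entries.

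*Its risk.* Let $\varphi^f$ be the entry whose ranking minimizes $\mathrm{dis}(h_f,r)$. Lemmas 3 and 4 and Jensen's inequality give
$$\mathbb E\|\varphi^f-\bar f\|_\mu\le\mathbb E\sum_z\Big|\sum_{\xi:\,\tau_t=z}\bar f(\xi)\mu(\xi)-\nu(z)\Big|+2\varepsilon .$$
Replacing $(\mu,\nu)$ by $(\mu^f,\nu^f)$ on the right costs at most $\alpha+\beta$. After this replacement, the term inside the absolute value is
$$\mathbb E\Big[\sum_{\xi:\,\tau_t=z}Q(\xi)\{\bar f(\xi)-\eta_Q(\xi)\}\ \Big|\ \mathcal G,f\Big].$$
Therefore
$$\mathbb E\|\varphi^f-\bar f\|_\mu\le\mathbb E\|\bar f-\eta_Q\|_Q+\alpha+\beta+2\varepsilon.\tag{7}$$

In the proper version, replace each entry by a nearest rounded member of $\mathcal F_0$ in $\|\cdot\|_\mu$. This at most doubles the left side of (7).

In both versions $\varphi^f$ is determined by $(\mathcal G,f)$. Hence
$$\mathbb E\|\varphi^f-\bar f\|_Q=\mathbb E\|\varphi^f-\bar f\|_{\mu^f}\le\mathbb E\|\varphi^f-\bar f\|_\mu+\alpha .$$
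The Bayes risk for the loss (2) is thus at most $\kappa(2\alpha+\beta+2\varepsilon)$. With (6) this proves (5).

*Return to $P$.* Take $Q$ to be the law of $(\xi(X),Y)$. By Jensen's inequality,
$$\|\bar f-\eta_Q\|_Q\le\|\bar f-\eta\|_P\le\|f-\eta\|_P+\varepsilon .$$
Undoing the rounding changes the distance between an entry and $f$ by at most $\varepsilon$, because all rounding errors lie in $[0,\varepsilon]$. ∎

## C Upper Bounds

**Proof of Lemma 1.** The size bound is Sauer's lemma. For any $f,f'$, the distance $\|f-f'\|_P$ is the probability that $h_f$ and $h_{f'}$ differ at $(X,T)$. In a class of VC dimension $D$, any member that agrees with a fixed member on $k$ random points differs from it with expected probability at most $CD\log(2k)/k$ [18]. Apply this to the representative of a nearly best $f$, and use $\min(1,x)\le\sqrt x$. ∎

**Selection.** Fix a list of at most $M$ functions. The classification rule satisfies
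$$\mathbb E\,\mathrm{err}(\hat f)\le\min_{\mathcal L}\mathrm{err}+\sqrt{\frac{\log M}{2n}},\qquad\mathbb E\,\mathrm{err}(\hat f)\le2\min_{\mathcal L}\mathrm{err}+\frac{2\log M}n.\tag{8}$$
The first bound is Hoeffding's maximal inequality. For the second, $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb E\exp[n\{\mathrm{err}(\varphi)/2-\mathbb E_n|\varphi-Y|\}]\le1$. Hence $\mathbb E\max_\varphi\{\mathrm{err}(\varphi)/2-\mathbb E_n|\varphi-Y|\}\le(\log M)/n$, and the bound follows.

For rule (3), let $Z$ be the largest deviation from its mean among the at most $M^3$ averages involved. Then $\mathbb EZ\le\sqrt{2\log(2M^3)/n}$. Let $\varphi^*$ be the entry closest to $\eta$, and put $s=\mathrm{sign}(\hat f-\varphi^*)$. Taking expectations over a new $(X,Y)$, the minimality of $\hat f$ gives
$$\|\hat f-\varphi^*\|_P\le|\mathbb E(Y-\hat f)s|+|\mathbb E(Y-\varphi^*)s|\le2\|\varphi^*-\eta\|_P+2Z.$$
Therefore
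$$\mathbb E\|\hat f-\eta\|_P\le3\min_{\mathcal L}\|\varphi-\eta\|_P+2\sqrt{2\log(2M^3)/n}.\tag{9}$$

**Proof of Theorem 1.** Here $\eta$ is binary, so $\mathrm{err}(\varphi)=\|\varphi-\eta\|_P$. Lemma 1 gives $H\le D\log N$. Condition on Step 1 and apply Lemma 2 to the best member of $\mathcal F_0$. This gives
$$\mathbb E\min_{\mathcal L}\mathrm{err}\le4\varepsilon+C\sqrt{D\log N/N}.$$
For $\varepsilon=d/n$ we have $\log M=14d\log^2(4n/d)$, and the second bound in (8) finishes the proof. If $d=0$ the list has one entry, and we take $\varepsilon=1/N$. ∎

**Proof of Theorem 2.** Let $\mathcal F_j$ be the list after $j$ runs of Step 2. Put $e_j=\mathbb E\min_{f\in\mathcal F_j}\|f-\eta\|_P$ and $\Lambda=\log(4Dn)$. The lists are nested, so
$$\log|\mathcal F_j|\le\min\{D\Lambda,\ 14d_j\Lambda^2\}.$$
Let $\Gamma$ be the expression in braces in the theorem, and note that $\Gamma\ge n^{-1/2}$. Lemma 1 gives $e_0\le\mathrm{app}(P)+C\Lambda\Gamma$. Lemma 2, applied conditionally to the best member of $\mathcal F_{j-1}$, gives $e_j\le3e_{j-1}+C\Lambda\Gamma$. By (9) the final risk is at most $3e_J+C\Lambda\Gamma$. Solving the recursion proves the claim. ∎

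## D Lower Bounds for General Classes

**Proof of Theorem 4(a).** Assume $k=d-1\ge1$, and take $d$ shattered pairs. They are disjoint, since a shared point would let the value on one pair determine the value on another.

Give each of the last $k$ pairs mass $1/(n+k)$, and give the first pair the remaining mass. Split the mass equally within each pair. Fix the orientation of the first pair, and orient the others by independent fair coins. Every outcome is realized in $\mathcal F$, and all outcomes give the same laws of $X$ and $(X_S,Y)$.

Each of the last $k$ pairs is absent from the complete records with probability $\{1-1/(n+k)\}^n\ge1/e$. In that case any estimator loses half the mass of the pair in expectation. Summing over the $k$ pairs gives the bound. ∎

**Proof of Theorem 4(b).** Brukhim et al. [19] construct a class of Natarajan dimension one and infinite DS dimension. Thus for every $m\ge2$ there are $k\ge2$ and a nonempty $\mathcal C\subset\{1,\dots,k\}^m$ with two properties:

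- for each $c\in\mathcal C$ and each coordinate $z$, some other word of $\mathcal C$ differs from $c$ only at $z$;
- no projection of $\mathcal C$ onto two coordinates contains a product of two 2-element sets.

On $\{1,\dots,m\}\times\{1,\dots,k\}$, with the second coordinate missing, let $f_c(z,w)=1\{w=c_z\}$. The value of $f_c$ on a pair at $z$ is defined only when $c_z$ is one of its two $w$-values. So two shattered pairs cannot share $z$, and the second property rules out different $z$. Hence $d=1$.

Take $X$ uniform, $c$ uniform on $\mathcal C$, and $n=\lfloor mk/4\rfloor\ge mk/8$. The laws of $X$ and $(X_S,Y)$ do not depend on $c$.

To bound the loss at a given $z$, reveal all other coordinates of $c$. Then $c_z$ is uniform on a set of at least two candidates. With probability at least $1-2n/(mk)\ge1/2$, the complete records miss both $(z,c_z)$ and another candidate. In that case $c_z$ is conditionally uniform on $u\ge2$ unseen candidates, and each contributes expected absolute error at least $1/u$.

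Each point has mass $1/(mk)$. Summing over $z$ gives $\mathcal R\ge1/(2k)\ge m/(16n)$. ∎

## E Logistic Regression

**Proof of Theorem 5, upper bound.** We have $D\le p$, and by Example 1 the set $S_i$ has swap dimension at most $q_i$. Take integers $p=d_0>d_1>\dots>d_J>d_{J+1}=0$, and put $b=2J+2$.

Sort the labeled records by $q_i$ and deal them cyclically into $b$ piles. Deal the unlabeled records likewise. If $n\ge b$, each pile has at least $m(r)/(2b)$ labeled records with $q_i<r$, for every $r$. It also has at least $(n+N_{\mathcal{UC}})/(3b)$ records with $X$ fully observed.

Use $J+1$ piles as unlabeled batches. Use one further pile for the $j$-th run of Step 2, keeping its labeled records with $q_i\le d_j$. Use the last pile for Step 3. Since $3^J\sqrt b\le C4^J$, Theorem 2 gives
$$\mathcal R\le C4^J\log(4pn)\Big\{\sqrt{\frac p{n+N_{\mathcal{UC}}}}+\max_{1\le j\le J+1}\sqrt{\frac{d_{j-1}}{m(d_j+1)}}\Big\}.$$
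If $n<b$ this holds trivially, because $\mathcal R\le1$. For the same reason we may assume $\Delta<1$. We now make two choices of the $d_j$.

First, let $d_1,\dots,d_K$ be the distinct values of $q_i$ in $\{1,\dots,p-1\}$. Then $m(d_j+1)=m(d_{j-1})$, so the expression in braces is at most $\Delta$.

Second, for $p\ge2$ let $B=\lceil e^{2\sqrt{\log p}}\rceil$. Choose $J$ with $B^J<p\le B^{J+1}$, and put $d_j=B^{J+1-j}-1$ for $j\ge1$. Then $d_{j-1}\le B(d_j+1)$, so the expression in braces is at most $\sqrt B\,\Delta$. Since $J\le\frac12\sqrt{\log p}$, we have $4^J\sqrt B\le Ce^{2\sqrt{\log p}}$. ∎

**Proof of Theorem 5, lower bound.** We use the lemmas of Assouad, Fano and Varshamov–Gilbert [20].

Fix $r\le p$. Consider the subspace of $\mathbb R^p$ formed by the values at $1,\dots,p$ of polynomials of degree below $r$. Let the columns of $A$ and $B$ be orthonormal bases of this subspace and of its orthogonal complement. Every nonzero vector in the subspace has more than $p-r$ nonzero entries. Hence the rows of $B_S$ are linearly independent whenever $|S|\le p-r$.

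Let $V\sim N(0,I_{p-r})$. We send a scale $L$ to infinity with all sample sizes fixed.

*The term $\sqrt{r/m(r)}$.* Let $W$ be uniform on $\{\pm e_1,\dots,\pm e_r\}$ and independent of $V$. Put
$$X=AW+LBV,\qquad\gamma=A\beta,\qquad\beta\in\{\pm\delta\}^r,\qquad\delta=\min\{1,\sqrt{r/m(r)}\}.$$
Then $\eta=\mathrm{expit}(\beta^\top W)$. The law of $X$ does not depend on $\beta$, and $Y$ is marginally a fair coin.

Suppose $|S|\le p-r$. Given $(W,Y)$, the law of $X_S/L$ converges in total variation to $N(0,B_SB_S^\top)$. So the records with $q_i\ge r$ have limiting laws free of $\beta$.

Let $\beta$ and $\beta'$ differ only in coordinate $j$. Each of the other $m(r)$ labeled records contributes Kullback–Leibler divergence at most $\delta\tanh(\delta/2)/r\le\delta^2/(2r)$. By Pinsker's inequality the two data laws are within $1/2+o(1)$ in total variation. The two regression functions differ by $\tanh(\delta/2)$ on $\{W=\pm e_j\}$, which has probability $1/r$. Assouad's lemma gives $\mathcal R\ge\tanh(\delta/2)/4\ge\delta/9$.

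*The term $\sqrt{p/(n+N_{\mathcal{UC}})}$.* For $p$ below any fixed constant, this follows from the case $r=1$ above. So let $p$ be large, and take $r=1$, which makes $A$ a unit vector. For $\theta\in\mathbb R^{p-1}$ and an independent $\zeta\sim N(0,1)$, put
$$T=\theta^\top V+\zeta,\qquad X=AT+LBV,\qquad\eta_\theta=\mathrm{expit}(T-\theta^\top V).$$
This is a logistic model, since $T=A^\top X$ and $V=B^\top X/L$.

Again $Y$ is a fair coin. For $|S|<p$, the law of $X_S/L$ given $(\zeta,Y)$ converges in total variation to $N(0,B_SB_S^\top)$. So every incomplete labeled record has a limiting law free of $\theta$. Each complete or unlabeled record contributes divergence at most $(\frac12+\frac18)|\theta-\theta'|^2$, where the two terms come from $T$ and $Y$.

Suppose $\sigma=|\theta-\theta'|\le1$, and let $G=(\theta-\theta')^\top V\sim N(0,\sigma^2)$. Consider the set where $|T-\theta^\top V|\le1$ and $|G|\le\sigma$. There both conditional densities of $T$ are at least the standard normal density at $2$, and $|\eta_\theta-\eta_{\theta'}|\ge\mathrm{expit}'(2)|G|$. Therefore, for every function $\varphi$,
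$$\|\varphi-\eta_\theta\|_{P_\theta}+\|\varphi-\eta_{\theta'}\|_{P_{\theta'}}\ge c\,\mathbb E\big[|G|\,1\{|G|\le\sigma\}\big]=c'\sigma .\tag{10}$$

Choose at least $e^{c(p-1)}$ points $\theta$ with pairwise distances in $[\delta,3\delta]$, where $\delta=c_0\min\{1,\sqrt{p/(n+N_{\mathcal{UC}})}\}$. By (10), an estimate with loss below $c'\delta/2$ identifies $\theta$. For small $c_0$, Fano's lemma shows that identification fails with probability at least $1/2-o(1)$. Hence $\mathcal R\ge c'\delta/4$. ∎

## F Misspecified Model

**Proof of Theorem 3.** The case $n=1$ is trivial. Split the complete records into two halves, and run Algorithm A with $\varepsilon=d/n$ using the first half.

For binary $f$ we have $\|f-\eta\|_P=\mathrm{err}(f)$ and $\mathrm{err}(\varphi)\le\|\varphi-f\|_P+\mathrm{err}(f)$. Lemmas 1 and 2 with $\kappa=1$ therefore give
$$\mathbb E\min_{\mathcal L}\mathrm{err}\le2\,\mathrm{OPT}+4d/n+C\sqrt{D\log N/N}.$$
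By the first bound in (8), the output satisfies the first bound of the theorem.

Empirical risk minimization over $\mathcal F$ on the same half has expected error at most $\mathrm{OPT}+C\sqrt{D/n}$, by the uniform deviation bound for VC classes [16]. Use the second half to choose between these two classifiers. By (8) this costs at most $Cn^{-1/2}$, which both bounds absorb. ∎

**Proof of Theorem 6.** Let $k=p-1$, and let $X$ be uniform on the points $(e_j,\pm1)$ for $j\le k$. Draw independent fair signs $\sigma_j$, and set $Y=1\{\sigma_jX_p>0\}$ when $X_S=e_j$. The laws of $X$ and $(X_S,Y)$ do not depend on $\sigma$.

At an index $j$ absent from the complete records, any estimator errs with probability $1/2$. Its average error is therefore at least $\frac12(1-1/k)^n\ge\frac12-\frac n{2k}$.

Now let $\gamma_p$ be the majority sign of $\sigma$. Put $\gamma_j=0$ if $\sigma_j=\gamma_p$, and $\gamma_j=2$ otherwise. This halfspace is correct at the majority indices and errs on one of the two points at each other index. So $\mathrm{OPT}\le1/4$ for every $\sigma$, and the claim holds for at least one $\sigma$. ∎
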